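# The Perceptron Algorithm with Uneven Margins is Universally Consistent

Claude

*Autonomous unpublished manuscript*

## Abstract

The perceptron algorithm with uneven margins (PAUM) handles noisy samples through the λ trick, which lets it run until every label is fitted. Existing theory guarantees only a constant fraction of the maximal margin, which on noisy data even a constant classifier can achieve. We determine what the algorithm learns. With a universal kernel and margins that are large compared with the learning rate, its rescaled output converges to the conditional probability of the positive class, for every distribution and even for fixed λ. It is therefore asymptotically optimal for ranking and for cost-sensitive classification, and on noisy data its margin is asymptotically maximal. For rare topics, we bound the loss in average precision and the number of updates in terms of the number of positive examples. The PAUM does not in general solve the support vector machine's optimisation problem: we give a linear problem on which the support vector machine is consistent and the PAUM is not.

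## 1. Introduction

The statistical behaviour of the support vector machine (SVM) is well understood. With a universal kernel and suitable regularisation its error tends to the Bayes error (Steinwart 2005). With quadratic slack penalties its output also estimates class probabilities (Zhang 2004), which is what ranking requires. The price is a quadratic programme whose solution uses essentially every example from the region where labels are noisy (Steinwart 2003).

The perceptron algorithm with margins (PAM), which goes back to Krauth and Mézard (1987), is a much simpler alternative. Li et al. (2002) gave it a separate margin for each class and combined the resulting PAUM with the λ trick, which makes any sample separable (Freund and Schapire 1999; Herbrich 2002). In their experiments it ranked documents at least as well as the SVM. Khardon and Wachman (2007) found that the margin also makes the perceptron tolerant of noise. The theory does not account for these findings. Li et al. prove that the PAUM halts with, at best, a fraction $1/\sqrt8$ of the maximal margins, and this does not imply that anything has been learnt.

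Stronger guarantees are known for modified algorithms. The maximal margin can be approached by selecting the worst example (Krauth and Mézard 1987), by varying the margin threshold during training (Gentile 2001; Panagiotakopoulos and Tsampouka 2011), or by undoing updates (Panagiotakopoulos and Tsampouka 2010). Stochastic subgradient methods can be made consistent by weight decay (Ying and Zhou 2006) or early stopping (Lin et al. 2016), and Babichev and Bach (2018) obtain probabilities by averaging predictions. Closest to our viewpoint, Collobert and Bengio (2004) relate the PAM to the SVM by observing that the number of epochs bounds the expansion coefficients. We know of no consistency theorem for the hyperplane on which the unmodified algorithm halts on noisy data.

We prove such a theorem here. The difficulty is that the PAUM never decreases a coefficient, so every superfluous update is permanent. We show that in a sufficiently rich feature space the coefficients follow an explicit path along which they rise to their optimal values without overshooting.

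Section 2 states the consistency theorem, describes this path and shows what goes wrong for linear kernels. Section 3 gives finite-sample bounds for ranking documents on a rare topic. All proofs are in the appendices.

## 2. The Perceptron Algorithm with Uneven Margins on Noisy Samples

Let $(x_1,y_1),\dots,(x_m,y_m)$ be drawn independently from a distribution $P$ on $\mathcal X\times\{-1,+1\}$, and put
$$p(x):=P(y=+1\mid x),\qquad \pi:=P(y=+1)>0 .$$
Let $\mathbf x:=\boldsymbol\phi(x)$ be a bounded measurable feature mapping into a separable Hilbert space $\mathcal K$. We scale it so that $\|\mathbf x\|\le1$, and accordingly take the radius $R$ of Li et al. to be 1. We write $\widehat{\mathbf x}:=(\mathbf x,1)$ and identify $f=(\mathbf w,b)\in\mathcal H:=\mathcal K\times\mathbb R$ with the function
$$f(x)=\langle f,\widehat{\mathbf x}\rangle=\langle\mathbf w,\mathbf x\rangle+b .$$
We call the kernel *universal* if these functions are dense in $L^2(P_x)$. The Gaussian kernel has this property for every distribution on $\mathbb R^d$ (Steinwart and Christmann 2008, Theorem 4.63).

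The λ trick appends a private coordinate $\sqrt\lambda\,\mathbf e_i$ to the $i$th training vector. We write the augmented weight vector as
$$\mathbf w^\lambda:=\big(\mathbf w,\;y_1\xi_1/\sqrt\lambda,\dots,y_m\xi_m/\sqrt\lambda\big).$$
The signed output on example $i$ is then $y_if(x_i)+\xi_i$, and we call $\xi_i$ its *slack*. Test points are scored by $f$ alone. Algorithm 1 is the PAUM in this notation.

> **Algorithm 1** PAUM$(\tau_{-1},\tau_{+1})$ with the λ trick
>
> **Require:** $\eta,\lambda>0$ and $\tau_{-1},\tau_{+1}\ge0$ with $\tau:=\tau_{-1}+\tau_{+1}>0$
>
> 1. Set $f=0$ and $\boldsymbol\xi=\mathbf 0$.
> 2. For $i=1,\dots,m$: if $y_if(x_i)+\xi_i\le\tau_{y_i}$, set $f\leftarrow f+\eta y_i\widehat{\mathbf x}_i$ and $\xi_i\leftarrow\xi_i+\eta\lambda$.
> 3. If step 2 made an update, repeat it. Otherwise return $(f,\boldsymbol\xi)$.

The two margins of the result are $\gamma_j:=\min_{i:y_i=j}(y_if(x_i)+\xi_i)/\|\mathbf w^\lambda\|$ for $j=\pm1$. In the same space, the SVM solves
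$$\text{minimise }\ \lambda\|\mathbf w\|^2+\|\boldsymbol\xi\|^2\quad\text{subject to }\ y_if(x_i)+\xi_i\ge\tau_{y_i}\ \text{ for all } i. \tag{2.1}$$
The objective equals $\lambda\|\mathbf w^\lambda\|^2$, and the maximal margin is $\gamma=\tau/(2\|\mathbf w^\lambda_{\rm SVM}\|)$. Finally, we rescale the output of the PAUM to the unit interval:
$$\widehat p(x):=\min\Big\{1,\max\Big\{0,\frac{f(x)+\tau_{-1}}{\tau}\Big\}\Big\}.$$

### 2.1. A Consistency Theorem

**Theorem 2.1.** *Suppose that the kernel is universal and that the parameters, which may depend on $m$, satisfy*
$$\inf_m\lambda>0,\qquad \frac\lambda m\to0,\qquad \frac{\eta(\lambda+\sqrt m)}{\tau}\to0 . \tag{2.2}$$
*Then the following limits hold in probability as $m\to\infty$.*

1. *$\int|\widehat p-p|\,dP_x\to0$.*
2. *If a missed positive costs $\tau_{+1}/\tau$ and a false alarm costs $\tau_{-1}/\tau$, the expected cost of $\operatorname{sign}(f)$ exceeds the Bayes cost by an amount tending to $0$.*
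3. *If the labels are noisy, that is, $\mathbb E[p(1-p)]>0$, then*
$$\frac{\|\mathbf w^\lambda-\mathbf w^\lambda_{\rm SVM}\|}{\|\mathbf w^\lambda_{\rm SVM}\|}\to0\qquad\text{and}\qquad \frac{\gamma_j}{2\gamma}-\frac{\tau_j}{\tau}\to0\quad(j=\pm1).$$

Appendices A and B contain the proof. Condition (2.2) allows $\eta=\lambda=\tau_{-1}=1$, with only $\tau_{+1}$ growing. With equal margins, the theorem says that the PAM is Bayes consistent and asymptotically attains the full maximal margin.

A constant-factor margin bound could not give this result. The choice $\mathbf w=\mathbf 0$, $\xi_i=\tau/2$ is feasible in (2.1) with a suitable bias. Its margin is asymptotically $2\sqrt{\mathbb E[p(1-p)]}$ times the maximum, which exceeds $1/\sqrt8$ once $\mathbb E[p(1-p)]>1/32$.

*Remark.* The requirement $\eta\lambda/\tau\to0$ cannot be dropped. Fix $\eta\lambda/\tau=\delta\le1/2$, let $2\le\lambda=o(m)$, and let $P_x$ be a point mass with $p=\delta/20$. By Lemma A.1 there are at most $(9/20+o(1))m$ updates. Some negative example therefore keeps zero slack, which forces $\widehat p=0$.

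### 2.2. An Illustration of the Path of the PAUM

We describe informally the path that the proof makes rigorous. Let $\tau=1$, and measure time $s$ so that an epoch lasts $\eta\lambda$. Each slack can then grow at speed at most 1.

Consider a region where $p(x)=q$, and put $M(q):=\max\{q,1-q\}$. Call the label $-1$ *frequent* there if $q\le1/2$, and the label $+1$ frequent otherwise. The other label is *rare*. Positive and negative updates in the region must almost cancel, or $f$ would become very large. So the rare examples are updated in every epoch, while the frequent ones sit on their margin and are updated just often enough to compensate. This continues until the two slacks add up to 1.

With $c_s(q):=\min\{1,s/M(q)\}$, the slack at time $s$ is therefore $(1-q)c_s(q)$ for positive examples and $qc_s(q)$ for negative ones. The value of $f+\tau_{-1}$ is
$$u_s(q):=\begin{cases}q\,c_s(q),& q\le1/2,\\ 1-(1-q)\,c_s(q),& q>1/2.\end{cases} \tag{2.3}$$
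At $s=0$ this is the Bayes classifier, which does not distinguish between documents on the same side of $1/2$. At $s=1$ it is the probability $q$ itself.

### 2.3. A Counterexample for Linear Kernels

To follow (2.3), the algorithm must represent nonlinear functions of $p$. Being able to represent $p$ itself is enough for the SVM, but not for the PAUM.

**Proposition 2.2.** *Let $x$ take the values $\frac15,\frac25,1$ with probabilities $\frac{15}{36},\frac{20}{36},\frac1{36}$, and let $\boldsymbol\phi(x)=p(x)=x$. Take $\lambda=\sqrt m$ and $\eta\lambda/\tau=1/(25j_m)$, for any integers $j_m\to\infty$. Then, in probability,*
$$\big(\widehat p(\tfrac15),\widehat p(\tfrac25)\big)\to\big(\tfrac4{25},\tfrac{11}{25}\big),\qquad \|\mathbf w^\lambda\|^2/\|\mathbf w^\lambda_{\rm SVM}\|^2\to\tfrac{76}{75},$$
*whereas the corresponding SVM estimates tend to the true values $(\frac15,\frac25)$.*

The proof is in Appendix C. Since $j_m$ may grow arbitrarily fast, a small learning rate alone does not turn the PAUM into an SVM solver.

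## 3. Results for Document Categorisation

We now turn to ranking. Since $\pi$ may be very small, a useful bound must measure errors relative to $\pi$.

### 3.1. Average Precision

Order the population by decreasing score $f$, breaking ties at random. Let $G_f(t)$ be the probability that a document is positive and lies in the top fraction $t$. The precision at that point is $G_f(t)/t$ and the recall is $G_f(t)/\pi$. The population version of the measure used by Li et al. is
$$\operatorname{MAP}(f):=\frac1\pi\int_0^1\frac{G_f(t)}t\,dG_f(t).$$
It is known that ranking by $p$ is optimal (Clémençon and Vayatis 2009). We need a quantitative form of this fact.

**Lemma 3.1.** *If $\widehat p:\mathcal X\to[0,1]$ is a non-decreasing function of $f$, then*
$$0\le\operatorname{MAP}(p)-\operatorname{MAP}(f)\le7\Big(\frac1\pi\int|\widehat p-p|^3dP_x\Big)^{1/3}.$$

Hence, under the conditions of Theorem 2.1, the average precision of the PAUM tends to the best value attainable by any ranking.

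### 3.2. A Bound in Terms of Topic Size

Let $m_+$ be the number of positive training examples and $n:=m\pi$ its expectation. Write $r_+:=\max\{r,0\}$ and $\psi(r):=r_++r_+^2$. We measure how well the kernel represents the optimal retrieval sets $\{p>t\}$ by
$$a(B):=\frac1\pi\sup_{0\le t<1}\ \inf_{h\in\mathcal H,\ \|h\|\le B}\ \mathbb E\,\psi\big(y(\mathbb I_{p(x)>t}-h(x))\big).$$
For noise-free data with a margin, $a(B)=0$ once $B$ is of the order of the inverse margin. In general, a document with $p(x)=0$ costs nothing if $h(x)\le0$. Adding any amount of such background therefore leaves a bound on $a(B)$ intact.

**Theorem 3.2.** *There is an absolute constant $C$ with the following property. Take any distribution and any kernel as in Section 2, not necessarily universal. Suppose that $m\ge3$, $\log^3m\le\lambda\le n$ and $\varepsilon:=\eta(\lambda+\sqrt n)/\tau\le1/2$, and put*
$$\Delta:=\varepsilon+\frac1\lambda+\inf_{B\ge1}\Big(a(B)+\frac{\lambda B^2}n\Big).$$

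1. *The PAUM makes at most $\tau(4\lambda+9m_+)/(\eta\lambda)$ updates. If $\lambda\ge\sqrt n$, the expected number is at most $26n/\varepsilon$.*
2. *Its output satisfies*
$$\mathbb E\int|\widehat p-p|^3dP_x\le C\pi\Delta,\qquad \operatorname{MAP}(p)-\mathbb E\operatorname{MAP}(f)\le C\Delta^{1/3}.$$
3. *Its weight vector satisfies $\lambda\,\mathbb E\|\mathbf w^\lambda-\mathbf w^\lambda_{\rm SVM}\|^2\le C\tau^2n\Delta$.*

Lemma 3.1 and Theorem 3.2 are proved in Appendix D. The number of negative examples enters only through the condition $\lambda\ge\log^3m$.

The theorem quantifies the trade-off between sparsity and performance that Li et al. observed. It also suggests an answer to their question of how to adapt the margins to topic size: take $\lambda=\sqrt n$ and $\tau/\eta=2\sqrt n/\varepsilon$. The classifier then uses $O(1/\varepsilon)$ training vectors per positive example. If the outputs on the sample are cached, training needs $O(mn/\varepsilon)$ kernel evaluations in expectation. The price of this sparsity in the bound on average precision is $O(\varepsilon^{1/3})$, however rare the topic.

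In these results the two margins have separate roles. Their sum controls the quality of the ranking, while their ratio selects the decision threshold $\tau_{-1}/\tau$.

## 4. Conclusions

The PAUM with the λ trick, run until it halts, is a universally consistent estimator of class probabilities. On noisy data with a universal kernel it approaches the SVM solution, and with suitable parameters its number of updates is governed by the positive class alone. Both conclusions about its output can fail for a linear kernel, even when the true probabilities are linear.

Two questions remain open. We do not know whether the term $\sqrt m$ in (2.2) is needed when $\lambda$ is small, nor whether the rates in Theorem 3.2 are optimal. Note also that the Reuters experiments of Li et al. use linear classifiers and small fixed parameters, so our bounds do not give numerical guarantees for those experiments.

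## A. Comparison with a Reference Path

Dividing $\eta$ and both margins by $\tau$ only rescales the iterates, so from now on $\tau=1$. We use the shorthand
$$\theta:=\tau_{-1},\quad \bar y:=\tfrac{1+y}2,\quad p_i:=p(x_i),\quad \xi_i^*:=y_i(\bar y_i-p_i)\in[0,1],$$
$$\delta:=\eta\lambda,\quad \varepsilon_0:=\eta(\lambda+2),\quad T:=\lceil1/\delta\rceil,\quad V:=4\lambda+9m_+ .$$
We assume $\varepsilon_0\le1$, so that $\delta T\le2$. The letter $C$ denotes absolute constants.

The *residual* of example $i$ is $\tau_{y_i}-y_if(x_i)-\xi_i$, and an update occurs exactly when it is non-negative. Since $\tau_y=y(\bar y-\theta)$, every feasible point of (2.1), including the output of the PAUM, satisfies
$$y_i\big(p_i-\theta-f(x_i)\big)\le\xi_i-\xi_i^* . \tag{A.1}$$

The first lemma is a version of the argument of Novikoff (1962).

**Lemma A.1.** *The residuals $r$ at the updates satisfy $\delta\sum(1+2r)\le V$. In particular there are at most $V/\delta$ updates. Every iterate satisfies $\lambda\|f\|^2\le4V$.*

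*Proof.* Let $f^\circ:=(\mathbf 0,-1-\theta)$ and $\xi_i^\circ:=3\bar y_i$. Then $y_if^\circ(x_i)+\xi^\circ_i=\tau_{y_i}+1$ and $\lambda\|f^\circ\|^2+\|\boldsymbol\xi^\circ\|^2\le V$. An update with residual $r$ changes $\lambda\|f-f^\circ\|^2+\|\boldsymbol\xi-\boldsymbol\xi^\circ\|^2$ by at most $-2\delta(1+r)+\delta\varepsilon_0\le-\delta(1+2r)$. This quantity is non-negative and starts at a value at most $V$, which gives all the claims. □

Let $(f^k,\boldsymbol\xi^k)$ be the state after $k$ epochs. We let the epochs continue, without updates, after the algorithm halts.

A *reference path* consists of functions $g_k\in\mathcal H$, speeds $v_i^k\in[0,1]$ and errors $d_i^k\in\mathbb R$, for $k\ge0$. Its slacks and residuals are
$$\zeta_i^k:=\delta\sum_{l<k}v_i^l,\qquad \bar r_i^k:=\tau_{y_i}-y_ig_{k+1}(x_i)-\zeta_i^{k+1}-d_i^k .$$
We require that

- (i) $v_i^k=1$ if $\bar r_i^k>0$, and $v_i^k=0$ if $\bar r_i^k<0$;
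- (ii) $\zeta_i^T\le1$, and for $k\ge T$ we have $v_i^k=0$, $g_k=g_T$ and $d_i^k=d_i^T$.

For such a path put $S_j^k:=\sum_{i\le j}y_iv_i^k\widehat{\mathbf x}_i$, let $S\ge\max_{j,k}\|S_j^k\|$, and define
$$\ell:=\|g_0\|+\sum_{k<T}\|g_{k+1}-g_k\|,\qquad \Gamma:=\delta\sum_{k<T}\big|\langle S_m^k,f^{k+1}-g_{k+1}\rangle\big|,$$
$$A:=\delta\sum_{k<T}\sum_i\big((d_i^k)_+-v_i^kd_i^k\big)+\sum_i\psi(d_i^T).$$
Every summand of $A$ is non-negative.

The next lemma is a perturbed, discrete form of the principle that subgradient flows are non-expansive (Brézis 1973).

**Lemma A.2.** *For any reference path, the output of the PAUM satisfies*
$$\Psi:=\lambda\|f\|^2+\|\boldsymbol\xi-\boldsymbol\zeta^T\|^2\le C\Big(\lambda\ell^2+A+V(\varepsilon_0+\eta S)+\min\{\Gamma,S^2/\lambda\}\Big).$$

*Proof.* Put $\Phi_k:=\lambda\|f^k-g_k\|^2+\|\boldsymbol\xi^k-\boldsymbol\zeta^k\|^2$. Consider the epoch that starts from state $k$, and write $g:=g_{k+1}$. Let $f_i$ be the function just before example $i$ is visited, with $f_{m+1}=f^{k+1}$. At this visit let $r$ be the residual, $I:=\mathbb I_{r\ge0}$ and $D:=\xi_i^k-\zeta_i^k$. We drop the indices of $v$, $d$ and $\bar r$.

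We have $(I-v)r\ge0$ by the definition of $I$, and $(I-v)\bar r\le0$ by (i). As $r-\bar r=d+\delta v-y_i(f_i-g)(x_i)-D$, it follows that
$$(I-v)\big(y_i(f_i-g)(x_i)+D\big)\le(I-v)(d+\delta v).$$
The visit adds $\eta Iy_i\widehat{\mathbf x}_i$ to $f_i$. Advancing the reference slack at the same time adds $\delta(I-v)$ to $D$. Hence $\lambda\|f-g\|^2+D^2$ increases by at most
$$\begin{aligned}&2\delta Iy_i(f_i-g)(x_i)+2\delta\eta I+2\delta(I-v)D+\delta^2(I-v)^2\\ &\qquad\le2\delta(I-v)d+2\delta y_iv\,(f_i-g)(x_i)+\delta\varepsilon_0I ,\end{aligned} \tag{A.2}$$
where we used $2(I-v)v+(I-v)^2=I-v^2\le I$.

In the first term, $(I-v)d\le d_+-vd$. For the second, summation by parts gives
$$\sum_iy_iv_i^k(f_i-g)(x_i)=\langle S_m^k,f^{k+1}-g\rangle-\sum_i\langle S_i^k,f_{i+1}-f_i\rangle .$$
The last sum has absolute value at most $\sqrt2\,\eta S$ times the number of updates in the epoch.

Replacing $g_k$ by $g_{k+1}$ at the start of the epoch increases $\Phi_k$ by at most $2\sqrt{\lambda\Phi_k}\,\|g_{k+1}-g_k\|+\lambda\|g_{k+1}-g_k\|^2$. Sum over epochs, using $\Phi_0=\lambda\|g_0\|^2$ and Lemma A.1. For $\Phi_*:=\max_{k\le T}\Phi_k$ we obtain
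$$\Phi_*\le\lambda\ell^2+2\ell\sqrt{\lambda\Phi_*}+2A+V(\varepsilon_0+3\eta S)+2\Gamma .$$
Now $2\ell\sqrt{\lambda\Phi_*}\le\Phi_*/4+4\lambda\ell^2$. We may either keep $\Gamma$ or use
$$2\Gamma\le4S\sqrt{\Phi_*/\lambda}\le\Phi_*/4+16S^2/\lambda .$$
Thus $\Phi_*$ obeys the bound claimed for $\Psi$.

In the remaining epochs (A.2) applies with $v=0$. The final value $\Phi_\infty$ therefore satisfies
$$\Phi_\infty\le\Phi_T+2\sum_i\xi_i(d_i^T)_++\varepsilon_0V\le\Phi_*+\tfrac12\Phi_\infty+2\sum_i\psi(d_i^T)+\varepsilon_0V,$$
where we used $\xi_i\le1+|\xi_i-\zeta_i^T|$. Since $\Psi\le2\Phi_\infty+2\lambda\ell^2$, the lemma follows. □

We now construct the path of Section 2.2. With $M_i:=M(p_i)$, let
$$S(j,s):=\sum_{i\le j}(\bar y_i-p_i)\frac{\mathbb I_{s<M_i}}{M_i}\,\widehat{\mathbf x}_i,\qquad S:=\max_{j\le m,\ s\ge0}\|S(j,s)\| .$$

**Lemma A.3.** *We have $\mathbb ES^2\le64n$. For $B\ge1$ and $a>a(B)$ there is a reference path with*
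$$\boldsymbol\zeta^T=\boldsymbol\xi^*,\qquad \|g_k\|\le2B,\qquad \ell\le6B,\qquad \mathbb EA\le3na,$$
*in which $d_i^T=y_i(p_i-\theta-g_T(x_i))$ and each $S_j^k$ is an average of the vectors $S(j,s)$.*

*Proof.* Condition on $x_1,\dots,x_m$. The summands of $S(j,s)$ are independent and centred, so $\max_s\|S(j,s)\|$ is a submartingale in $j$. The vectors $S(m,s)$ are themselves partial sums when the examples are ordered by decreasing $M_i$. Two applications of Doob's $L^2$ inequality give
$$\mathbb ES^2\le16\,\mathbb E\|S(m,0)\|^2\le32m\,\mathbb E\frac{p(1-p)}{M(p)^2}\le64n .$$

For each $t\in[0,1)$ choose $h_t$ with $\|h_t\|\le B$ and $\mathbb E\psi(y(\mathbb I_{p(x)>t}-h_t(x)))<\pi a$. Taking the first suitable element of a countable dense subset of the ball makes this choice measurable in $t$.

The function $u_s$ in (2.3) is non-decreasing and left-continuous, with $u_s(0)=0$ and $u_s(1)=1$. Hence $u_s(q)=\int\mathbb I_{q>t}\,d\mu_s(t)$ for a probability measure $\mu_s$ on $[0,1)$. Define
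$$g_k:=\int h_t\,d\mu_{k\delta}(t)-\theta,\qquad \zeta_i^k:=\xi_i^*c_{k\delta}(p_i),\qquad v_i^k:=\frac{\zeta_i^{k+1}-\zeta_i^k}\delta,$$
$$d_i^k:=y_i\big(u_{(k+1)\delta}(p_i)-\theta-g_{k+1}(x_i)\big).$$
Since $\xi_i^*\le M_i$, the speeds lie in $[0,1]$. For $s\ge1$ we have $c_s=1$ and $u_s(q)=q$, which gives (ii) and the stated values of $\boldsymbol\zeta^T$ and $d_i^T$.

Substitution shows that $\bar r_i^k=0$ if $y_i$ is the frequent label at $x_i$, and that $\bar r_i^k=1-c_{(k+1)\delta}(p_i)\ge0$ otherwise. If this residual is positive, then $\xi_i^*=M_i>(k+1)\delta$, so $v_i^k=1$. This proves (i). Moreover,
$$y_iv_i^k=(\bar y_i-p_i)\,\frac1\delta\int_{k\delta}^{(k+1)\delta}\frac{\mathbb I_{s<M_i}}{M_i}\,ds .$$
This gives the claim about $S_j^k$. It also shows that $\mathbb E[y_iv_i^k\mid x_i]=0$, whence $\mathbb E[v_i^kd_i^k]=0$. By Jensen's inequality $\mathbb E\psi(d_i^k)\le\pi a$, so $\mathbb EA\le(\delta T+1)na\le3na$.

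Finally, $\|g_k\|\le B+\theta\le2B$. The derivative $\partial_su_s(q)$ equals $\mathbb I_{s<1-q}\,q/(1-q)$ for $q\le1/2$ and $-\mathbb I_{s<q}\,(1-q)/q$ for $q>1/2$. Its total variation in $q$ is at most 4, and it vanishes for $s\ge1$. The total variation norms of the measures $\mu_{(k+1)\delta}-\mu_{k\delta}$ therefore sum to at most 4, and $\ell\le2B+4B$. □

**Lemma A.4.** *The SVM solution can be chosen with $\|f_{\rm SVM}\|\le1+2\|\mathbf w_{\rm SVM}\|$, and its objective value is at most $V$. Put*
$$Z:=\sum_i(\bar y_i-p_i)(p_i-\theta),\qquad \bar S:=\sum_i(\bar y_i-p_i)\widehat{\mathbf x}_i=\int_0^1S(m,s)\,ds .$$
*Then $\mathbb EZ^2\le n$. For any $g\in\mathcal H$, with $d_i:=y_i(p_i-\theta-g(x_i))$,*
$$\Psi_{\rm SVM}:=\lambda\|\mathbf w_{\rm SVM}\|^2+\|\boldsymbol\xi_{\rm SVM}-\boldsymbol\xi^*\|^2\le\lambda\|g\|^2+2\sum_i\psi(d_i)+2|Z|+2\langle\bar S,f_{\rm SVM}\rangle .$$

*Proof.* The optimal slacks are non-negative, so truncating the bias to $|b|\le1+\|\mathbf w_{\rm SVM}\|$ preserves feasibility. The point $(f^\circ,\boldsymbol\xi^\circ)$ of Lemma A.1 is feasible, which gives the bound $V$. The summands of $Z$ are independent and centred, each with variance at most $\pi$.

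The function $g$ with slacks $\xi_i^*+(d_i)_+$ is also feasible, so
$$\lambda\|\mathbf w_{\rm SVM}\|^2+\|\boldsymbol\xi_{\rm SVM}\|^2-\|\boldsymbol\xi^*\|^2\le\lambda\|g\|^2+2\sum_i\psi(d_i).$$
The left side equals $\Psi_{\rm SVM}+2\langle\boldsymbol\xi^*,\boldsymbol\xi_{\rm SVM}-\boldsymbol\xi^*\rangle$. Multiplying (A.1) by $\xi_i^*$ and summing shows that this inner product is at least $Z-\langle\bar S,f_{\rm SVM}\rangle$. □

## B. Proof of Theorem 2.1

We use the standard Rademacher bound (Bartlett and Mendelson 2002). If a loss is 1-Lipschitz in $f(x)$ and bounded by 1 at $f=0$, then its mean $L$ and sample mean $L_m$ satisfy
$$\mathbb E\sup_{\|f\|\le r}|L(f)-L_m(f)|\le C(1+r)/\sqrt m . \tag{B.1}$$

The sets $\{p>t\}$ are nested, so their indicators form a totally bounded subset of $L^2(P_x)$. Universality therefore gives $a(B)\to0$ as $B\to\infty$. Fix $a>0$, choose $B\ge1$ with $a(B)<a$, and take the path of Lemma A.3. By (2.2), $\varepsilon_0\to0$ and $V=O(m)$. By Lemmas A.1 and A.4, all iterates and $f_{\rm SVM}$ have norm at most $C_0\sqrt m$, where $C_0$ depends only on $\inf\lambda$.

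*Step 1: $\Gamma$ and $\langle\bar S,f_{\rm SVM}\rangle$ are $o_P(m)$.* Let $\Lambda(f):=\mathbb E(-yf(x))_+$, with sample version $\Lambda_m$. Note that $\Lambda(f)\ge\mathbb E[p(1-p)|f|]$.

Let $\mathcal H_0$ be the linear space of vectors $\mathbb E[\beta(x)p(x)(1-p(x))\widehat{\mathbf x}]$ with $\beta$ bounded and measurable. The inner product of $f$ with such a vector is at most $\|\beta\|_\infty\Lambda(f)$ in absolute value. If $f\perp\mathcal H_0$, then $p(1-p)f=0$ almost surely. By separability, $\widehat{\mathbf x}$ therefore lies in the closure of $\mathcal H_0$ for almost every $x$ with $0<p(x)<1$.

Given $\rho>0$, we can thus find an orthogonal projection $\Pi$ onto a finite-dimensional subspace of $\mathcal H_0$, and a constant $K$, such that
$$\mathbb E\big[p(1-p)\|\widehat{\mathbf x}-\Pi\widehat{\mathbf x}\|^2\big]\le\rho^2,\qquad \|\Pi f\|\le K\Lambda(f)\ \text{ for all }f.$$
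By Doob's inequality, $U:=\max_s\|S(m,s)-\Pi S(m,s)\|$ satisfies $\mathbb EU^2\le16\rho^2m$. Using (B.1), we obtain, uniformly in $s$ and $\|f\|\le C_0\sqrt m$,
$$|\langle S(m,s),f\rangle|\le C_0\sqrt m\,U+KS\big(\Lambda_m(f)+O_P(1)\big). \tag{B.2}$$

For $k<T$ every slack $\xi_i^k$ is at most $k\delta\le1$, and within one epoch $f(x_i)$ changes by at most $2\eta m$. If $r$ is the residual at the visit to example $i$ in this epoch, then $(-y_if^{k+1}(x_i))_+\le r_++1+2\eta m$. Lemma A.1 gives
$$\delta\sum_{k<T}\Lambda_m(f^{k+1})\le\frac V{2m}+2+4\eta m=o(\sqrt m).$$
For the SVM, feasibility gives $\Lambda_m(f_{\rm SVM})\le\|\boldsymbol\xi_{\rm SVM}\|/\sqrt m=O(1)$.

The functions $g_k$ contribute at most $4BS$ to $\Gamma$, and $S=O_P(\sqrt m)$. So (B.2) bounds both $\Gamma$ and $|\langle\bar S,f_{\rm SVM}\rangle|$ by $2C_0\sqrt m\,U+o_P(m)$. As $\rho$ is arbitrary, Step 1 follows.

*Step 2: the slacks.* By (2.2), $\lambda B^2=o(m)$ and $V(\varepsilon_0+\eta S)=o_P(m)$. Lemma A.2, and Lemma A.4 with $g=g_T$, give $\Psi+\Psi_{\rm SVM}\le CA+o_P(m)$. Here $\mathbb EA\le3am$, and the left side does not depend on $a$. Hence
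$$\Psi=o_P(m),\qquad\Psi_{\rm SVM}=o_P(m). \tag{B.3}$$

*Step 3: the three claims.* Let $\varphi(r):=r_+^2/(1+r_+^2)$ and
$$L(f):=\mathbb E\,\varphi\big(y(p(x)-\theta-f(x))\big).$$
Since $(p-\widehat p)_+\le p$ and $(\widehat p-p)_+\le1-p$,
$$|\widehat p-p|^3\le p\,(p-\widehat p)_+^2+(1-p)(\widehat p-p)_+^2=\mathbb E\big[(y(p-\widehat p))_+^2\mid x\big].$$
Also $(y(p-\widehat p))_+\le\min\{1,(y(p-\theta-f))_+\}$. Together with (A.1), this shows that the output of the PAUM satisfies
$$\int|\widehat p-p|^3dP_x\le2L(f),\qquad mL_m(f)\le\Psi . \tag{B.4}$$

By (B.3), $L_m(f)\to0$ and $\|f\|=o_P(\sqrt m)$. Applying (B.1) with $r$ an arbitrarily small multiple of $\sqrt m$ gives $L(f)\to0$ in probability. This proves part 1.

The Bayes rule in part 2 predicts $+1$ when $p>\theta$. The excess cost of $\operatorname{sign}(f)$ is the integral of $|p-\theta|$ over the set where the two rules disagree. On that set $|p-\theta|\le|p-\widehat p|$, which proves part 2.

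By (B.3), both $\sqrt\lambda\,\mathbf w^\lambda$ and $\sqrt\lambda\,\mathbf w^\lambda_{\rm SVM}$ lie within $o_P(\sqrt m)$ of the vector $(\mathbf 0,(y_i\xi_i^*)_i)$. Its squared norm is $m\,\mathbb E[p(1-p)]+o_P(m)$, which gives the first limit in part 3. The second follows from
$$\frac{\gamma_j}{2\gamma}\ge\tau_j\frac{\|\mathbf w^\lambda_{\rm SVM}\|}{\|\mathbf w^\lambda\|}\qquad\text{and}\qquad\gamma_{-1}+\gamma_{+1}\le2\gamma .\qquad\square$$

## C. Proof of Proposition 2.2

There are five types of example. Give them the following speeds, and speed zero for $s\ge21/25$.

| $(x,y)$ | $(\frac15,+1)$ | $(\frac15,-1)$ | $(\frac25,+1)$ | $(\frac25,-1)$ | $(1,+1)$ |
|---|---|---|---|---|---|
| probability × 36 | 3 | 12 | 8 | 12 | 1 |
| $0\le s<1/5$ | 1 | 0 | 1 | 1 | 1 |
| $1/5\le s<14/25$ | 1 | 1/4 | 1 | 2/3 | 0 |
| $14/25\le s<21/25$ | 1 | 1/4 | 0 | 0 | 0 |
| final slack | 21/25 | 4/25 | 14/25 | 11/25 | 1/5 |

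Let $\zeta_1(s),\dots,\zeta_5(s)$ be the integrals of these speeds. Let $g_k+\theta$ be the affine function with values $\zeta_2(k\delta)$ at $1/5$ and $\zeta_4(k\delta)$ at $2/5$, and put $d_i^k=0$.

The negative types have reference residual zero throughout. The residuals $1-\zeta_1-\zeta_2$ and $1-\zeta_3-\zeta_4$ of the first and third types are positive until $s=21/25$ and $s=14/25$ respectively, and zero afterwards. The residual of the fifth type is $1-\zeta_5-4\zeta_4+3\zeta_2$. It equals $1-5s$ until $s=1/5$, then decreases, and finally rises to $-12/25$. All breakpoints are multiples of $\delta$, so this is a reference path, with $A=0$ and $\ell=O(1)$.

In each of the three phases the table gives $\mathbb E[yv]=\mathbb E[yvx]=0$. By Doob's inequality, $\max_{j,k}\|S_j^k\|=O_P(\sqrt m)$. Lemma A.2 now gives $\Psi=o_P(m)$, so the average slack of each type tends to the value in the last row.

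At termination, $1-\xi_i<\theta+f(x)<\xi_j$ for every positive example $i$ and negative example $j$ located at $x$. Averaging over $i$ and $j$ gives the stated limits of $\widehat p$. Squaring the last row gives $\lambda\|\mathbf w^\lambda\|^2/m\to4560/22500$.

For the SVM, apply Lemma A.4 with $g=p-\theta$. As $\|f_{\rm SVM}\|=O(m^{1/4})$ and $\|\bar S\|=O_P(\sqrt m)$, we get $\Psi_{\rm SVM}=o_P(m)$. The same averaging shows that its estimates tend to $1/5$ and $2/5$. Finally, $\lambda\|\mathbf w^\lambda_{\rm SVM}\|^2/m\to\mathbb E[p(1-p)]=4500/22500$, which gives the ratio $76/75$. □

## D. Proofs of Lemma 3.1 and Theorem 3.2

*Proof of Lemma 3.1.* The function $G_f$ is 1-Lipschitz, with $G_f(0)=0$ and $G_f(1)=\pi$. Integration by parts gives
$$\operatorname{MAP}(f)=\frac\pi2+\frac1{2\pi}\int_0^1\frac{G_f(t)^2}{t^2}\,dt .$$
Let $\chi_f(x)$ be the probability that $x$ is placed in the top fraction $t$, so that $G_f(t)=\mathbb E[p\chi_f]$. Among functions $\chi:\mathcal X\to[0,1]$ of mean $t$, the choice $\chi_p$ maximises $\mathbb E[p\chi]$ and the choice $\chi_f$ maximises $\mathbb E[\widehat p\chi]$. Writing $e$ for the decreasing rearrangement of $|\widehat p-p|$, we get
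$$0\le G_p(t)-G_f(t)\le\mathbb E[(p-\widehat p)(\chi_p-\chi_f)]\le2\int_0^te .$$
Hardy's inequality in $L^3$ gives $\|(G_p-G_f)/t\|_3\le3\|\widehat p-p\|_3$. Since $G_p(t)\le\min\{t,\pi\}$, we also have $\|G_p/t\|_{3/2}\le(3\pi)^{2/3}$. By Hölder's inequality,
$$0\le\operatorname{MAP}(p)-\operatorname{MAP}(f)\le\frac1\pi\int_0^1\frac{G_p}t\cdot\frac{G_p-G_f}t\,dt\le3^{5/3}\pi^{-1/3}\|\widehat p-p\|_3 ,$$
and $3^{5/3}<7$. □

*Proof of Theorem 3.2.* The assumptions give $n\ge\lambda\ge1$ and $\varepsilon_0\le2\varepsilon\le1$. Part 1 follows from Lemma A.1, because $\mathbb EV\le13n$, and $\delta\ge\varepsilon/2$ when $\lambda\ge\sqrt n$.

Since $\mathbb Em_+^2\le2n^2$, we have $\mathbb EV^2\le Cn^2$. The Cauchy–Schwarz inequality and Lemma A.3 give $\mathbb E[V(\varepsilon_0+\eta S)]\le Cn\varepsilon$. Apply Lemma A.2 to the path of Lemma A.3, using the term $S^2/\lambda$. Letting $a\downarrow a(B)$ and minimising over $B$ gives
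$$\mathbb E\Psi\le Cn\Delta . \tag{D.1}$$

In Lemma A.4 take $g=g_T$ and use
$$2\langle\bar S,f_{\rm SVM}\rangle\le2S\big(1+2\sqrt{\Psi_{\rm SVM}/\lambda}\big)\le2S+\tfrac12\Psi_{\rm SVM}+8S^2/\lambda .$$
As $2\sqrt n\le\lambda+n/\lambda\le n\Delta$, this yields $\mathbb E\Psi_{\rm SVM}\le Cn\Delta$. Part 3 follows from $\lambda\|\mathbf w^\lambda-\mathbf w^\lambda_{\rm SVM}\|^2\le2\Psi+2\Psi_{\rm SVM}$.

For part 2 we use Theorem 1 of Srebro et al. (2010), in the following form. Suppose a loss takes values in $[0,1]$ and has a 2-Lipschitz derivative in the prediction. Let a function class have worst-case Rademacher complexity $\mathcal R_m$. Then with probability at least $1-\beta$, every $f$ in the class satisfies
$$L(f)\le C\big(L_m(f)+\mathcal R_m^2\log^3m+\log(1/\beta)/m\big).$$

This applies to the loss in (B.4), with $(y,p(x))$ as the label. The ball of radius $2^j$ in $\mathcal H$ has $\mathcal R_m^2\le2\cdot4^j/m$. Take a union bound over $j\ge0$, with failure probabilities $\beta2^{-j-1}$. With probability at least $1-\beta$, the output of the PAUM then satisfies
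$$mL(f)\le C\big(mL_m(f)+(1+\|f\|^2)\log^3m+\log(1/\beta)\big)\le C\big(2\Psi+\lambda+\log(1/\beta)\big),$$
where we used (B.4) and $\lambda\ge\log^3m$. Integrating this tail bound, and using (D.1) and $1\le\lambda\le n\Delta$, gives $\mathbb EL(f)\le C\pi\Delta$. The first claim of part 2 now follows from (B.4). The second follows from Lemma 3.1 and Jensen's inequality. □
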